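# Robust Convex Polynomial Programs: Exact Semidefinite Relaxations without SOS-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyakumar, Li and Vicente-Pérez proved that robust SOS-convex polynomial programs have exact sum-of-squares relaxations, and showed that their relaxation can fail when the data are only convex. We extend exactness to all convex polynomials by admitting one sum-of-squares denominator. For data of degree $d$ in $n$ variables, a denominator of degree $C_dn^2$ suffices, and degree $O(n)$ suffices for quartics. The bound does not depend on the coefficients, the number of constraints or the uncertainty sets, and it requires neither strict convexity nor a bounded feasible set. The general bound for Hilbert's 17th problem is a tower of five exponentials. We also show that the degree must grow as a positive power of $n$. Under polytopic, ellipsoidal or spectrahedral uncertainty, each lower bound on the robust optimal value is then equivalent to one explicit semidefinite feasibility problem.

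## 1 Introduction

The subject of this paper is the robust optimization problem
$$
(P)\qquad \inf\{f(x):\ g_i(x,v_i)\le 0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},
$$
where the uncertainty sets $\mathcal V_i\subset\mathbb R^{q_i}$ are nonempty, convex and compact. The functions $f$ and $g_i(\cdot,v_i)$, $v_i\in\mathcal V_i$, are convex polynomials on $\mathbb R^n$ of degree at most an even number $d\ge2$. Each $g_i(x,\cdot)$ is concave on $\mathbb R^{q_i}$. The *robust Slater condition* asks for a point at which all the constraints hold strictly.

Suppose that this condition holds and that the polynomials are SOS-convex. Jeyakumar, Li and Vicente-Pérez [16, Theorem 2.3] proved that $\inf(P)$ is then the largest $\mu$ for which some Lagrangian
$$
f+\sum_{i=1}^m\lambda_ig_i(\cdot,v_i)-\mu,\qquad \lambda_i\ge0,\ v_i\in\mathcal V_i,\tag{1.1}
$$
is a sum of squares (SOS). For polytopic and restricted ellipsoidal uncertainty they wrote this relaxation as a semidefinite program (SDP). Chieu et al. [8] extended the result to spectrahedral uncertainty, again for SOS-convex data. Some convex forms are not sums of squares [4, 21], and for this reason the theorem fails under convexity alone [16, Example 3.1].

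For convex data, the known methods are hierarchies. Lasserre's hierarchy terminates under compactness and a positive definite Hessian assumption [18, 10]; see also [11]. However, de Klerk and Laurent [10] showed that the size of the problem does not bound the terminating order. In the robust setting, the hierarchies of [13, 14] converge asymptotically and are exact under further conditions.

By Artin's theorem [1], a nonnegative Lagrangian (1.1) becomes a sum of squares after multiplication by a nonzero sum of squares. To obtain a relaxation from this, one needs the degree of the multiplier. The best data-independent bound known to us is the general one of Lombardi, Perrucci and Roy [19],
$$
2^{2^{2^{d^{4^n}}}}.
$$
The bounds of Reznick [20] and of Fang and Fawzi [12] are much smaller, but they concern positive definite forms and involve a condition number. For convex *forms*, John's theorem controls that number. A Lagrangian is usually not homogeneous, and its sublevel sets can change shape without bound as the level varies. This is the difficulty addressed here.

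Our results are the following.

I. Every nonnegative convex polynomial has an SOS denominator of degree at most $C_dn^2$ (Theorem 2.1). Consequently, the exact relaxation theorem of [16] extends to all convex polynomials with a denominator of this degree (Theorem 2.2).

II. There are convex quartics all of whose denominators have degree at least $n^c$, with an absolute constant $c>0$ (Theorem 2.3). So polynomial growth in $n$ is necessary as well as sufficient.

III. For affinely parameterized data and semidefinite representable uncertainty sets, the inequality $\mu\le\inf(P)$ is equivalent to one explicit system of linear matrix inequalities (Theorem 3.1). Optimality of a given feasible point is therefore decided by a single SDP.

The greater generality has two costs. The denominator multiplies $\mu$, so the optimal value is found by bisection over SDP feasibility problems of one fixed size. Also, the matrices have order $2^{O(n\log n)}$ for fixed $d$. For SOS-convex data the denominator can be taken to be $1$, which gives back the smaller relaxation of [16].

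Section 2 proves the degree bounds and the exact SOS relaxation. Section 3 derives the semidefinite formulations.

## 2 Solutions of Robust Convex Polynomial Programs

We write $\Sigma^2_k$ for the closed cone of sums of squares of degree at most $k$. A polynomial matrix of the form $HH^T$ is an *SOS matrix*. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $d$, unless stated otherwise. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**Definition 2.1 (Denominator).** A *denominator* of a polynomial $p$ is a nonzero sum of squares $\sigma$ such that $\sigma p$ is a sum of squares.

A polynomial with a denominator is nonnegative on a dense set, and so everywhere. We use three classical facts.

* **(F1)** For each seminorm $\nu$ on $\mathbb R^n$ there is $Q\succeq0$ with $x^TQx\le\nu(x)^2\le n\,x^TQx$. If $\nu$ is a norm, one can also arrange $Q^{-1}=\sum_a c_au_au_a^T$ with $\nu(u_a)=1$, $c_a\ge0$ and $\sum_a c_a=n$ (John [17]).
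* **(F2)** A symmetric polynomial matrix in one variable that is positive semidefinite on $\mathbb R$ is an SOS matrix [9].
* **(F3)** An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set [6, Theorem 4.5.1].

### Sublevel sets at all scales

Call $p$ *normalized* if it is convex and nonnegative, and $p=p_2+\dots+p_d$, where $p_j$ is a form of degree $j$ and $p_2,p_d$ are positive definite.

For such $p$, convexity gives $0\le p(sx)\le p(x)$ for $s\in[0,1]$. All norms on the univariate polynomials of degree at most $d$ are equivalent. Hence, as in [7],
$$
p(x)\asymp\max_j|p_j(x)|.\tag{2.1}
$$
For $t>0$, let $\|\cdot\|_t$ be the norm with unit ball $\{x:p(x)+p(-x)\le t\}$. It is nonincreasing in $t$. Applying (2.1) on its unit sphere and using homogeneity, we get
$$
\|x\|_t\asymp\max_j\big(|p_j(x)|/t\big)^{1/j}.\tag{2.2}
$$
By polarization, the symmetric multilinear form $\hat p_j$ of $p_j$ satisfies
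$$
|\hat p_j(u_1,\dots,u_j)|\lesssim t\,\|u_1\|_t\cdots\|u_j\|_t.\tag{2.3}
$$

The functions $|p_j|^{1/j}$ need not be seminorms. The next lemma replaces them by seminorms, at a cost independent of $n$. It is a global and uniform counterpart of the local normal form of Schulz [22]. The definition of the seminorms is modelled on the $J$-method of interpolation [3].

**Lemma 2.1 (Seminorm decomposition).** *For a normalized $p$ there are seminorms $\nu_2,\dots,\nu_d$, with $\nu_2$ a norm, such that*
$$
\|x\|_t\asymp\max_j t^{-1/j}\nu_j(x)\qquad(x\in\mathbb R^n,\ t>0).
$$

*Proof.* Define
$$
\nu_j(x)=\inf\Big\{\sum_k t_k^{1/j}\|x_k\|_{t_k}:\ x=\sum_kx_k,\ t_k>0\Big\},\qquad [x]_t=\max_jt^{-1/j}\nu_j(x),
$$
where the sums are finite. Each $\nu_j$ is a seminorm, and $[x]_t\le\|x\|_t$.

Since $p_2$ and $p_d$ are definite, (2.2) shows that $\nu_2$ and $\nu_d$ dominate a positive multiple of the Euclidean norm $|\cdot|$. It also gives $\|x\|_t\le C_p|x|\max(t^{-1/2},t^{-1/d})$, with $C_p$ depending on $p$. Thus
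$$
\kappa=\sup_{x\ne0,\ t>0}\|x\|_t/[x]_t
$$
is finite, and $\kappa\ge1$. Put $\eta=\kappa^{-1/d}$. We shall prove that
$$
[x]_1\le1\ \Longrightarrow\ \|x\|_1\lesssim\kappa\,\eta^{1/d^2}.\tag{2.4}
$$
Replacing $p$ by $p/t$ moves the scale $t$ to $1$ and leaves $\kappa$ unchanged. So (2.4) gives $\kappa\lesssim\kappa^{1-1/d^3}$, that is, $\kappa\lesssim1$, which proves the lemma.

*Step 1.* Let $[x]_1\le1$. We claim that for each $j$ there is a splitting $x=y_j+z_j$ with $[y_j]_1,[z_j]_1\le3$ and
$$
|p_i(y_j)|^{1/i}\lesssim\kappa\eta\quad(i\ge j),\qquad |p_i(z_j)|^{1/i}\lesssim\kappa\eta\quad(i\le j).\tag{2.5}
$$
As $\nu_j(x)\le1$, we can write $x=\sum_kx_k$ with $t_1\le t_2\le\cdots$, where the numbers $a_k=t_k^{1/j}\|x_k\|_{t_k}$ sum to at most $2$. Then
$$
\nu_i(x_k)\le t_k^{1/i-1/j}a_k\quad\text{for all } i.\tag{2.6}
$$
Set $y_j=\sum_{t_k\ge1}x_k$ and $z_j=\sum_{t_k<1}x_k$. By (2.6), $\nu_i(y_j)\le2$ for $i\ge j$ and $\nu_i(z_j)\le2$ for $i\le j$. Since $\nu_i(x)\le1$, we get $[y_j]_1,[z_j]_1\le3$.

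Let $H_k=\sum_{l\le k}x_l$ and $T_k=x-H_k$. For $k'\in\{k-1,k\}$, (2.6) gives
$$
\nu_i(T_{k'})\le2t_k^{1/i-1/j}\quad(i\ge j),\qquad \nu_i(H_{k'})\le2t_k^{1/i-1/j}\quad(i\le j).
$$
Suppose that $t_k\ge1$. For $i\le j$ we have $\nu_i(T_{k'})\le1+\nu_i(H_{k'})\le3t_k^{1/i-1/j}$. Hence $[T_{k'}]_{t_k}\le3t_k^{-1/j}$, and so $\|T_{k'}\|_{t_k}\le3\kappa t_k^{-1/j}$. Since $T_{k-1}-T_k=x_k$, (2.3) yields
$$
|p_i(T_{k-1})-p_i(T_k)|\lesssim t_k^{1-i/j}\kappa^{i-1}a_k\le\kappa^{i-1}a_k\qquad(i\ge j).
$$
Summing over the $k$ with $t_k\ge1$ gives $|p_i(y_j)|\lesssim\kappa^{i-1}$ for $i\ge j$.

Suppose next that $t_k<1$. For $i\ge j$ we have $\nu_i(H_{k'})\le1+\nu_i(T_{k'})\le3t_k^{1/i-1/j}$. Hence $\|H_{k'}\|_{t_k}\le3\kappa t_k^{-1/j}$, and
$$
|p_i(H_k)-p_i(H_{k-1})|\lesssim t_k^{1-i/j}\kappa^{i-1}a_k\le\kappa^{i-1}a_k\qquad(i\le j).
$$
Summing gives $|p_i(z_j)|\lesssim\kappa^{i-1}$ for $i\le j$. As $\kappa^{1-1/i}\le\kappa\eta$, this proves (2.5).

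*Step 2.* For $2\le j<d$, let $w_j=y_{j+1}-y_j=z_j-z_{j+1}$. Each vector $u$ among the $y_j$ and $z_j$ has $\|u\|_1\le3\kappa$, so $|p_i(u)|^{1/i}\lesssim\kappa$ for every $i$. Insert this bound and (2.5) into (2.2). The two expressions for $w_j$ give, respectively,
$$
\|w_j\|_{1/\eta}\lesssim\kappa\eta^{1/j},\qquad \|w_j\|_{\eta}\lesssim\kappa\eta^{-1/(j+1)}.
$$
Now $|p_i(w_j)|^{1/i}\lesssim t^{1/i}\|w_j\|_t$ for every $t$. Take $t=1/\eta$ if $i\ge j+1$, and $t=\eta$ if $i\le j$. In both cases
$$
|p_i(w_j)|^{1/i}\lesssim\kappa\eta^{1/j-1/(j+1)}\le\kappa\eta^{1/d^2}.
$$
So $\|w_j\|_1\lesssim\kappa\eta^{1/d^2}$. By (2.5), we also have $\|y_2\|_1,\|z_d\|_1\lesssim\kappa\eta$. Since $x=y_2+\sum_jw_j+z_d$, (2.4) follows. ∎

Let $Q_j$ be the matrix given by (F1) for $\nu_j$, and put $A_t=\sum_jt^{-2/j}Q_j$. Then $Q_2\succ0$ and
$$
x^TA_tx\lesssim\|x\|_t^2\lesssim n\,x^TA_tx.\tag{2.7}
$$
Let $E_t=\{x:x^TA_tx=1\}$. We integrate over $E_t$ against the image under $A_t^{-1/2}$ of the uniform probability measure on the unit sphere. We also write $\Delta_t=\sum_{a,b}(A_t^{-1})_{ab}\partial_a\partial_b$.

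### A certificate at one scale

The next lemma follows the kernel method of [20, 12]. Its error estimate is relative to the value of $p$ at each point, so no condition number appears.

**Lemma 2.2 (Certificate on an ellipsoid).** *Let $n\ge2$. There are an even integer $N$ with $n+2d\le N\lesssim n^2$ and real numbers $\gamma_{jl}$, depending only on $n$ and $d$, with the following property. For every normalized $p$ and every $t>0$, the polynomial $h_t=\sum_{j,l}\gamma_{jl}\Delta_t^lp_j$ is nonnegative on $E_t$, and*
$$
p(x)=\int_{E_t}(1+u^TA_tx)^N\,h_t(u)\,du\qquad(x\in E_t).\tag{2.8}
$$

*Proof.* Choose coordinates in which $A_t=I$, so that $\Delta_t$ is the Laplacian $\Delta$. Let $\Delta_S$ be the spherical Laplacian and $\omega_l=l(l+n-2)$.

Put $c=\int(1+u_1)^Ndu$. By the Funk–Hecke and Rodrigues formulas, the kernel $c^{-1}(1+u^Tx)^N$ multiplies spherical harmonics of degree $l$ by
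$$
\theta_l=\prod_{i=0}^{l-1}\frac{N-i}{N+n-1+i}.
$$
The operator $D_k=\prod_{i=0}^{k-1}(-\Delta_S-\omega_i)$ multiplies them by $\prod_{i<k}(l-i)(l+n-2+i)$. For $l\le d$, the Chu–Vandermonde identity gives
$$
\sum_{k=0}^d\frac{\prod_{i<k}(l-i)(l+n-2+i)}{k!\,N(N-1)\cdots(N-k+1)}={}_2F_1(-l,\,l+n-2;\,-N;\,1)=\theta_l^{-1}.
$$
Therefore (2.8) holds if $h_t$ is given on the sphere by
$$
c\,h_t=p+\sum_{k=1}^d\frac{D_kp}{k!\,N(N-1)\cdots(N-k+1)}.\tag{2.9}
$$
A form $\varphi$ of degree $j$ satisfies $(-\Delta_S-\omega_i)\varphi=(\omega_j-\omega_i)\varphi-\Delta\varphi$ on the sphere. So $D_kp$ is a linear combination of the $\Delta^lp_j$ with $l\le k$. Its coefficients are independent of $p$ and $t$ and have size $\lesssim n^{k-l}$. This defines the $\gamma_{jl}$.

It remains to prove nonnegativity. Let $u\in E_t$. By (2.7), $\|u\|_t\gtrsim1$, and so $p(u)\gtrsim t$ by (2.1) and (2.2). Put $s=\max\{t,p(u)\}$. Then $s\lesssim p(u)$ and $\|u\|_s\lesssim1$. The coordinate vectors satisfy $\|e_a\|_s\le\|e_a\|_t\lesssim\sqrt n$.

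Up to a constant factor, $\Delta^lp_j(u)$ is the sum of the $n^l$ terms $\hat p_j(u,\dots,u,e_{a_1},e_{a_1},\dots,e_{a_l},e_{a_l})$. Applying (2.3) at scale $s$ gives
$$
|\Delta^lp_j(u)|\lesssim n^{2l}p(u).\tag{2.10}
$$
Hence $|D_kp(u)|\lesssim n^{2k}p(u)$. If $N$ is a large enough multiple of $n^2$, the sum in (2.9) is at most $p(u)$ in absolute value. ∎

### Elimination of the scale

We shall treat the scale as an algebraic function of $x$ and then remove it. The following lemma is the Artin–Schreier argument for adjoining a root of a sign-changing polynomial, with degrees recorded. Effective arguments of this kind also underlie [19].

**Lemma 2.3 (Elimination of one variable).** *Let $p\in\mathbb R[x]$, and let $P=\sum_{i=0}^{\ell}P_i\tau^i\in\mathbb R[x][\tau]$ with $P_0P_\ell\ne0$. Suppose that*

*(a) $a^2P_0P_\ell+s_0-ps_1=0$, and*

*(b) $P$ divides $c^2+u_0-pu_1$ in $\mathbb R(x)[\tau]$.*

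*Here $a,c\in\mathbb R[x]$ are nonzero, $s_0,s_1$ are sums of squares in $\mathbb R[x]$, and $u_0,u_1$ are sums of squares in $\mathbb R[x,\tau]$ of $\tau$-degree at most $e$. If all these polynomials have $x$-degree at most $D$, then $p$ has a denominator of degree at most $C(\ell,e)D$.*

*Proof.* We use the following observation.

$(*)$ If $w_0-pw_1=0$, where $w_0,w_1\in\mathbb R[x]$ are sums of squares that are not both zero, then $w_1$ is a denominator of $p$.

We argue by induction on $\ell$. For $\ell=0$, apply $(*)$ to (a).

Let $\ell\ge1$. For each square $z^2$ in $u_0$ or $u_1$, replace $z$ by the remainder of $P_\ell^{\,e}z$ on division by $P$. This remainder lies in $\mathbb R[x][\tau]$. Replace $c$ by $P_\ell^{\,e}c$. Then (b) still holds, and $u_0,u_1$ have $\tau$-degree at most $2\ell-2$. After multiplying $c^2,u_0,u_1$ by $P_\ell^{2\ell}$, we have
$$
\Phi:=c^2+u_0-pu_1=P\tilde P\quad\text{with }\tilde P\in\mathbb R[x][\tau].
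$$
All $x$-degrees have grown by at most a factor depending on $\ell$ and $e$.

Let $k$ be the larger of the $\tau$-degrees of $c^2+u_0$ and $u_1$. The coefficients $\Phi_0$ and $\Phi_k$ each have the form $w_0-pw_1$, with sums of squares $w_0,w_1$ not both zero. If $\Phi_0=0$ or $\Phi_k=0$, we are done by $(*)$.

Otherwise $\tilde P$ has degree $\ell'=k-\ell\le\ell-2$, and $P_0P_\ell\tilde P_0\tilde P_{\ell'}=\Phi_0\Phi_k\ne0$. Multiplying (a) by this polynomial gives
$$
(aP_0P_\ell)^2\,\tilde P_0\tilde P_{\ell'}+(s_0-ps_1)\Phi_0\Phi_k=0.
$$
Expressions $w_0-pw_1$ with sums of squares $w_0,w_1$ are closed under multiplication. So $\tilde P$ satisfies (a). It satisfies (b) because it divides $\Phi$. The induction hypothesis now applies. ∎

**Theorem 2.1 (Denominators of convex polynomials).** *There is an even integer $k_0=k_0(n,d)\le C_dn^2$ such that every nonnegative convex polynomial on $\mathbb R^n$ of degree at most $d$ has a denominator in $\Sigma^2_{k_0}$.*

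*Proof.* For $n=1$ the denominator $1$ works, so let $n\ge2$.

*Step 1: reduction.* Given $p$, consider $p+\varepsilon(|x|^2+|x|^d)$ with $\varepsilon>0$. It becomes normalized after we translate its minimizer to $0$ and subtract its nonnegative minimum. If the theorem holds for normalized polynomials, these perturbations therefore have denominators in $\Sigma^2_{k_0}$. Scale the denominators to unit norm and let $\varepsilon\to0$. The SOS cones are closed, so any limit point is a denominator of $p$. Hence we may assume that $p$ is normalized.

*Step 2: the scale as a variable.* Put $M=d!$ and $t=\tau^M$ for real $\tau\neq0$. Define
$$
B(\tau)=\tau^MA_t=\sum_{j=2}^d\tau^{M-2M/j}Q_j,\qquad P(x,\tau)=\tau^M-x^TB(\tau)x.
$$
Then $B(0)=Q_2\succ0$. For $\tau\ne0$, the equation $P(x,\tau)=0$ says that $x\in E_t$. The polynomial $P$ is monic in $\tau$, and both its $\tau$-degree and its total degree equal $M$. So reduction modulo $P$ does not increase total degrees.

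The homogenization of $P$ in $x$ is a quadratic form of rank $n+1\ge3$ over $\mathbb R(\tau)$. Its coefficients have no common factor in $\mathbb R[\tau]$, since $B(0)\ne0$. By Gauss's lemma, $P$ is irreducible in $\mathbb R[x,\tau]$ and in $\mathbb R(x)[\tau]$. It clearly changes sign.

*Step 3: one certificate for all scales.* Write $(1+y^Tx)^{N/2}=\sum_\alpha b_\alpha y^\alpha x^\alpha$. The right side of (2.8) equals $\sum_{\alpha,\beta}G_{\alpha\beta}(\tau)x^{\alpha+\beta}$, where
$$
G_{\alpha\beta}(\tau)=b_\alpha b_\beta\int_{E_t}(A_tu)^{\alpha+\beta}h_t(u)\,du.
$$
Since $h_t\ge0$ on $E_t$, we have $G(\tau)\succeq0$ for $\tau\ne0$.

Substitute $y=A_tu$. The odd moments of $y$ vanish. Its moments of order $2k$ are constant multiples of Gaussian moments with covariance $A_t$, so they are polynomials of degree $k$ in the entries of $A_t$. The coefficients of $h_t(A_t^{-1}y)$ are polynomials of degree at most $d$ in the entries of $A_t^{-1}$. Thus each entry of $G$ is a polynomial of degree at most $N$ in $A_t$ and at most $d$ in $A_t^{-1}$.

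Let $\rho(\tau)=\tau^{MN}(\det B(\tau))^d$. Then $\rho^2G$ is a polynomial matrix of degree $\lesssim N+n\lesssim N$, positive semidefinite on $\mathbb R$. By (F2),
$$
U(x,\tau)=\rho(\tau)^2\sum_{\alpha,\beta}G_{\alpha\beta}(\tau)x^{\alpha+\beta}
$$
is a sum of squares in $\mathbb R[x,\tau]$ of degree $\lesssim N$.

By (2.8), $\rho^2p-U$ vanishes at the real zeros of $P$ with $\tau\ne0$. The only other real zero is the origin, which is a limit of these. So (F3) gives
$$
\rho^2p\equiv U\pmod P.
$$

*Step 4: elimination.* Since $P$ does not divide $\rho$, the element $\rho$ is invertible in the field $\mathbb R(x)[\tau]/(P)$. In the basis $1,\tau,\dots,\tau^{M-1}$, multiplication by $\rho$ has an $M\times M$ matrix over $\mathbb R[x]$ with entries of degree $\lesssim N$. Cramer's rule gives $\tilde\rho\in\mathbb R[x,\tau]$ and $0\ne c\in\mathbb R[x]$, both of degree $\lesssim N$, with $\rho\tilde\rho\equiv c$. Hence
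$$
(pc)^2-p\,\tilde\rho^{\,2}U\equiv0\pmod P.
$$
Reduce each squared polynomial in $\tilde\rho^{\,2}U$ modulo $P$. This gives condition (b) of Lemma 2.3 with $e=2M$. Condition (a) holds because $P_0P_M+x^TQ_2x=0$. As $M$ depends only on $d$, the lemma yields a denominator of degree $\lesssim N\lesssim n^2$. ∎

**Remark 2.1 (A linear bound for quartics).** For $d=4$ one can take $k_0=O(n)$.

Convexity of $s\mapsto p(sx)$ gives $3p_3^2\le8p_2p_4$, and the leading form $p_4$ is convex. By (2.2), Lemma 2.1 therefore holds with $\nu_2=p_2^{1/2}$, $\nu_3=0$ and $\nu_4=p_4^{1/4}$. Take $x^TQ_2x=p_2(x)$, and take $Q_4$ as in the second part of (F1).

Let $\xi$ be a centered Gaussian vector with covariance $A_t^{-1}$. This covariance is dominated by both $tQ_2^{-1}$ and $t^{1/2}Q_4^{-1}$. Jensen's inequality and polarization give
$$
\mathbb E\,p_2(\xi)^2\lesssim t^2n^2,\qquad \mathbb E\,p_4(\xi)\le3t\sum_{a,b}c_ac_b\,\hat p_4(u_a,u_a,u_b,u_b)\lesssim tn^2.
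$$
So $\mathbb E\|\xi\|_t^4\lesssim n^2$. Now $\Delta_t^lp_j(u)$ is a constant multiple of $\mathbb E\,\hat p_j(u,\dots,u,\xi,\dots,\xi)$, with $2l\le4$ copies of $\xi$. Thus (2.10) holds with $n^l$ in place of $n^{2l}$, and $N=O(n)$ suffices.

We now return to the robust problem.

**Theorem 2.2 (Exact sum of squares relaxation for convex data).** *Suppose that $(P)$ satisfies the robust Slater condition. Then*
$$
\inf(P)=\sup\Big\{\mu:\ \sigma\Big(f+\sum_{i=1}^m\lambda_ig_i(\cdot,v_i)-\mu\Big)\in\Sigma^2_{k_0+d},\ \ 0\ne\sigma\in\Sigma^2_{k_0},\ \lambda_i\ge0,\ v_i\in\mathcal V_i\Big\},
$$
*and the supremum is attained when it is finite.*

*Proof.* If (1.1) has a denominator, then it is nonnegative. Hence $f\ge\mu$ on the feasible set of $(P)$.

Conversely, let $\mu=\inf(P)$ be finite. We use robust duality, as in [2, 15, 16]. The functions $\max_{v_i\in\mathcal V_i}g_i(\cdot,v_i)$ are finite and convex, and they satisfy Slater's condition. So there are $\lambda_i\ge0$ with
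$$
\mu=\inf_x\max_{v_i\in\mathcal V_i}\Big\{f(x)+\sum_i\lambda_ig_i(x,v_i)\Big\}=\max_{v_i\in\mathcal V_i}\inf_x\Big\{f(x)+\sum_i\lambda_ig_i(x,v_i)\Big\}.
$$
The second equality is the minimax theorem. For maximizing $v_i$, the polynomial (1.1) is convex and nonnegative. Theorem 2.1 supplies $\sigma$. ∎

For general nonnegative quartics, Blekherman, Gouveia and Pfeiffer [5] proved a linear lower bound on the degree of denominators. The next result shows that a power of $n$ is still needed under convexity.

**Theorem 2.3 (Necessity of polynomial growth).** *Fix a convex quartic form $\varphi$ on $\mathbb R^s$ that is not a sum of squares [4, 21]. There is $c>0$ such that, for all large $r$, every denominator of the convex form*
$$
f_r(y^1,\dots,y^r)=\varphi(y^1)+\dots+\varphi(y^r)
$$
*in $n=sr$ variables has degree at least $n^c$.*

*Proof.* Separate $\varphi$ from $\Sigma^2_4$, and add a small multiple of integration over the cube $[-1,1]^s$. After scaling, this gives a linear functional $\Lambda$ on polynomials of degree at most $4$ such that $\Lambda(1)=1$, $\Lambda(\varphi)=-\gamma<0$, and $\Lambda(a^2)>0$ for all nonzero $a$ of degree at most $2$. In this proof, constants depend on $\varphi$ and $\Lambda$.

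Let $T$ denote truncation to degree at most $4$. For $R\ge1$, extend $\Lambda$ by
$$
L(\psi)=\Lambda(T\psi)+R^{-5}\int_{[-1,1]^s}(\psi-T\psi)(Ry)\,dy.
$$
Let $k\ge2$ and $\deg q\le k$. Write $q=a+b$, where $a$ collects the terms of degree at most $2$. Put
$$
\alpha^2=L(a^2)=\Lambda(a^2),\qquad \beta^2=L(b^2)=R^{-5}\int b(Ry)^2dy.
$$
For a polynomial of degree at most $k$, the coefficients of order at most $4$ are $\lesssim k^C$ times its $L^2$-norm on the cube. This follows from its Legendre expansion and Markov's inequality. Apply it to $b(Ry)$. Since $b$ has no terms of degree below $3$, the coefficients of $Tb$ are $\lesssim k^CR^{-1/2}\beta$. By the Cauchy–Schwarz inequality, $R^{-5}\int|ab|(Ry)\,dy\lesssim R^{-1/2}\alpha\beta$. Therefore
$$
|L(ab)|\lesssim k^CR^{-1/2}\alpha\beta.
$$
Take $R$ to be a large multiple of $k^{2C}$. Then $L(q^2)\ge(\alpha^2+\beta^2)/2$. Since $T(\varphi q^2)=q(0)^2\varphi$, we also have
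$$
|L(\varphi q^2)|\lesssim\alpha^2+R^{-1}\int q(Ry)^2dy\lesssim R^4L(q^2).
$$

Let $\mathcal H$ be the space of polynomials of degree at most $k$ on $\mathbb R^s$, with inner product $L(qq')$. Define a symmetric operator $Z$ by $\langle Zq,q'\rangle=L(\varphi qq')$. Then $\|Z\|\lesssim R^4$ and $\langle Z1,1\rangle=-\gamma$. If $\Pi$ is the orthogonal projection onto $1^\perp$, it follows that
$$
Z\preceq-\tfrac\gamma2I+K\Pi,\qquad K=\tfrac\gamma2+\|Z\|+\tfrac2\gamma\|Z\|^2\lesssim R^8.
$$

Now let $q\ne0$ be a polynomial in $(y^1,\dots,y^r)$ of total degree at most $k$, viewed in $\mathcal H^{\otimes r}$. Write $Z_i,\Pi_i$ for the operators acting on the $i$th factor. Each monomial of $q$ has at most $k$ factors different from $1$. So $q$ lies in the sum of the eigenspaces of $\sum_i\Pi_i$ with eigenvalue at most $k$. Hence
$$
L^{\otimes r}(f_rq^2)=\sum_i\langle Z_iq,q\rangle\le\big(kK-\tfrac{r\gamma}2\big)\|q\|^2.
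$$
If $r>2kK/\gamma$, then $L^{\otimes r}(\sigma f_r)<0$ for every nonzero $\sigma\in\Sigma^2_{2k-4}$. But $L^{\otimes r}$ is nonnegative on $\Sigma^2_{2k}$, so no such $\sigma$ is a denominator. Since $kK\lesssim k^{1+16C}$, we may take $k$ of order $r^{1/(1+16C)}$. ∎

## 3 Exact Semidefinite Relaxations under Affine Parameterizations

The relaxation in Theorem 2.2 contains products of the unknowns $\sigma$, $\lambda_i$ and $v_i$. For affine uncertainty these products can be absorbed into polynomial multipliers. This extends the substitution $w_i^r=\lambda_iv_i^{(r)}$ used in [16, 8]. Suppose that
$$
g_i(\cdot,v)=g_i^{(0)}+\sum_{r=1}^{q_i}v^{(r)}g_i^{(r)},\qquad \deg g_i^{(r)}\le d,
$$
and that the compact uncertainty sets are given, with symmetric matrices $A_i^r$ and $B_i^l$, by
$$
\mathcal V_i=\Big\{v:\ \exists z,\ A_i^0+\sum_{r=1}^{q_i}v^{(r)}A_i^r+\sum_lz^{(l)}B_i^l\succeq0\Big\}.
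$$
We require only that $g_i(\cdot,v)$ be convex for $v\in\mathcal V_i$. The individual $g_i^{(r)}$ may be nonconvex.

For even $k$, consider the following problem. Its unknowns are $\mu$ and polynomials $\sigma,w_i^r,z_i^l$ of degree at most $k$.
$$
\begin{array}{rl}
(D_k)\quad\sup&\mu\\[2pt]
\text{s.t.}&\sigma\,(f-\mu)+\sum_{i=1}^m\sum_{r=0}^{q_i}w_i^rg_i^{(r)}\in\Sigma^2_{k+d},\\[3pt]
&\sum_{r=0}^{q_i}w_i^rA_i^r+\sum_lz_i^lB_i^l\ \text{ is an SOS matrix},\quad i=1,\dots,m,\\[3pt]
&\sigma,w_1^0,\dots,w_m^0\in\Sigma^2_k,\qquad\int_{[0,1]^n}\sigma=1.
\end{array}
$$
For fixed $\mu$, Gram matrices turn the constraints into an SDP feasibility problem, which we denote by $(D_k^\mu)$.

**Theorem 3.1 (Exact semidefinite relaxation).** *Under the robust Slater condition, $(D_{k_0}^\mu)$ is feasible if and only if $\mu\le\inf(P)$. In particular:*

*(i) $\inf(P)=\sup(D_{k_0})$, and the supremum is attained when it is finite;*

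*(ii) a feasible point $x^*$ solves $(P)$ if and only if $(D_{k_0}^{f(x^*)})$ is feasible.*

*Proof.* Let $\mu\le\inf(P)$, and take optimal $\sigma,\lambda_i,v_i$ from Theorem 2.2. Scale $\sigma$ to have integral $1$. Let $\bar z_i$ witness $v_i\in\mathcal V_i$, and put
$$
w_i^0=\lambda_i\sigma,\qquad w_i^r=\lambda_iv_i^{(r)}\sigma,\qquad z_i^l=\lambda_i\bar z_i^{(l)}\sigma.
$$
The $i$th matrix in $(D_{k_0}^\mu)$ is then $\sigma$ times a constant positive semidefinite matrix, so it is an SOS matrix. The first constraint follows by adding $(\inf(P)-\mu)\sigma$ to the certificate of Theorem 2.2.

Conversely, suppose that $(D^\mu_{k_0})$ is feasible. Let $x$ lie in the feasible set $F$ of $(P)$, and write $w_i=(w_i^1,\dots,w_i^{q_i})$. If $w_i^0(x)>0$, then $w_i(x)/w_i^0(x)\in\mathcal V_i$. If $w_i^0(x)=0$, then $w_i(x)$ is a recession direction of the compact set $\mathcal V_i$, and so $w_i(x)=0$. In both cases
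$$
\sum_{r=0}^{q_i}w_i^r(x)g_i^{(r)}(x)\le0.
$$
Hence $\sigma(f-\mu)\ge0$ on $F$. By the Slater condition, the convex set $F$ has nonempty interior, so the points where $\sigma>0$ are dense in $F$. Thus $f\ge\mu$ on $F$. ∎

If the matrices $A_i^r$ have order at most $s$, the semidefinite blocks of $(D^\mu_{k_0})$ have order at most
$$
s\binom{n+(k_0+d)/2}{n}\le s\,(C'_dn)^n.
$$
For $d=4$, Remark 2.1 improves this to $s\,2^{O(n)}$.

### 3.1 Polytopic data uncertainty

Let $\mathcal V_i=\{v\ge0:A_iv=b_i\}$ be nonempty and compact. This set is described by a diagonal pencil, with each equation written as two inequalities. Theorem 3.1 therefore gives the following.

**Corollary 3.1 (Exact relaxation for polytopes).** *The conclusions of Theorem 3.1 hold with the matrix constraints of $(D_k)$ replaced by*
$$
w_i^r\in\Sigma^2_k\quad(0\le r\le q_i),\qquad A_iw_i=w_i^0\,b_i.
$$

### 3.2 Ellipsoidal data uncertainty

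For a vector of polynomials $w$, write
$$
\operatorname{Arr}(w^0,w)=\begin{pmatrix}w^0&w^T\\ w&w^0I\end{pmatrix}.
$$
Since $\|v\|\le1$ is equivalent to $\operatorname{Arr}(1,v)\succeq0$, we obtain the next corollary.

**Corollary 3.2 (Exact relaxation for ellipsoids).** *If $\mathcal V_i=\{v:\|v\|\le1\}$, the conclusions of Theorem 3.1 hold with the constraint that $\operatorname{Arr}(w_i^0,w_i)$ be an SOS matrix. For the restricted ellipsoid of [16],*
$$
\mathcal V_i=\{(v',v''):\ v'\ge0,\ \|v'\|\le1,\ \|v''\|\le1\},
$$
*they hold with the constraints that the entries of $w_i'$ be sums of squares and that $\operatorname{Arr}(w_i^0,w_i')$ and $\operatorname{Arr}(w_i^0,w_i'')$ be SOS matrices.*

Finally, we revisit the counterexample of [16]. It shows that the multiplier on the objective cannot be omitted, however large the other degrees are. The argument by lowest-order terms is standard; compare [10].

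**Example 3.1 (The denominator is needed).** Let $f$ be a convex form of degree $d$ that is not a sum of squares. Impose the constraint $v^Tx-1\le0$ for all $\|v\|\le1$. The robust Slater condition holds and $\inf(P)=0$. By Corollary 3.2, $(D_{k_0}^0)$ is feasible.

Suppose that $(D_k^0)$ had a solution with $\sigma=1$ for some $k$. Write $\operatorname{Arr}(w^0,w)=\sum_jh_jh_j^T$. The first constraint then reads
$$
f=\sum_iq_i^2+w^0-w^Tx=\sum_iq_i^2+\sum_jh_j^TY(x)h_j,\qquad Y(x)=\frac12\begin{pmatrix}1&-x^T\\-x&I/n\end{pmatrix}.
$$
Since $Y(0)\succ0$, the lowest-order homogeneous part of the right side is a nonzero sum of squares. As $f$ is a form, this part equals $f$, which is a contradiction.

## 4 Conclusion

Once one denominator is admitted, exact sum-of-squares relaxation of robust convex polynomial programs does not require SOS-convexity. For each fixed even $d\ge4$ and large $n$, the worst-case degree of the denominator lies between $n^c$ and $C_dn^2$. For polytopic, ellipsoidal and spectrahedral uncertainty, this gives semidefinite certificates of optimality whose size is known in advance.

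We have not determined the exact exponent of $n$. The constant $C_d$ produced by the proof grows very quickly, and we do not know whether a bound polynomial in both $n$ and $d$ holds.
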